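# A short proof of Vasiliev's theorem on adaptive estimation of a multivariate density, with a corrected dependence condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimation of a partial derivative of a multivariate density at a point is considered, with the bandwidth for each observation computed from the preceding ones. Vasiliev (2008) announced that a plug-in estimator of this kind attains the optimal mean square constant and is asymptotically minimax among Bartlett estimators with asymptotically non-random bandwidths. The result is uniform over smooth densities whose value and leading bias coefficient stay away from zero. We give a short self-contained proof, in which the upper and lower bounds follow from one formula.

One hypothesis must be corrected: an example shows that the theorem fails for general identically distributed martingale differences. We assume instead that, near the point of estimation, the conditional law of each observation given the past has the density being estimated. This includes all i.i.d. samples. The constants defining the class of competing estimators are taken to be common to its members.

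## 1. INTRODUCTION

The mean square error (MSE) of a kernel density estimator is governed by a variance term and a squared bias term, see Bartlett (1963), Epanechnikov (1969) and, for partial derivatives, Singh (1976). The bandwidth that balances them depends on the unknown density and has to be estimated.

Pointwise plug-in rules were studied by Woodroofe (1970), Krieger and Pickands (1981), Abramson (1982) and Hall (1993). Estimators with a separate bandwidth for each observation go back to Wolverton and Wagner (1969). Dependent observations with convergent conditional distributions were treated by Vasil'ev and Koshkin (1997).

The closest work is Vasiliev (2008), where the bandwidth is predictable: the one attached to an observation uses only earlier observations. His Theorem 4.1 gives the uniform limits of the normalized MSE and bias of a plug-in estimator, together with a matching minimax equality. The route he indicates passes through an expansion of the risk around a non-random limiting bandwidth, under four conditions on the bandwidths, and through convergence rates for the estimated bandwidth. That paper prints no proofs and we know of none published elsewhere, so our comparison is with this route.

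We prove the theorem from a single formula. Let $R_K(t)$ be the classical normalized risk for kernel $K$ and normalized bandwidth $t$. Let $\tau$ be the normalized bandwidth of a randomly selected observation. If the bandwidths are small and a suitable power of $\tau$ has small variance, then

$$\text{normalized MSE}=(1+o(1))\,\mathsf E R_K(\tau).$$

The lower bound is now the inequality $R_K\ge\min R_K$, and the upper bound is Cesàro's lemma. The formula involves no limiting bandwidth. Its error is relative, so bandwidths of the wrong order need no separate treatment. Two of the four conditions serve only to make an expectation finite, and no rate for the estimated bandwidth is needed.

The estimator, its truncated pilots and the criterion are Vasiliev's. The one-observation expansions and the martingale decomposition are classical. Our contribution is the reduction to the displayed formula, together with the observation that the original dependence hypothesis is insufficient (Remark 2.1). We replace that hypothesis by condition (1). The dimension, the orders of differentiation, the modulus of continuity and the tuning sequences keep their original generality.

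## 2. PROBLEM SETTING

Fix $x\in\mathbb R^m$, a multi-index $a$ with $|a|=\alpha\ge0$, and an integer $\nu\ge1$. Put

$$p=m+2\alpha,\qquad q=p+2\nu\ge3 .$$

The observations $\varepsilon_1,\varepsilon_2,\dots$ have common density $f$ and are adapted to a filtration $(\mathcal F_i)_{i\ge0}$. The quantity to be estimated is $\theta=\partial^af(x)$. We assume that, for a fixed ball $U$ centred at $x$,

$$\mathsf P_f(\varepsilon_i\in D\mid\mathcal F_{i-1})=\int_Df(y)\,dy\qquad\text{for all Borel }D\subset U,\ i\ge1. \tag{1}$$

In other words, the centred indicators of the events $\{\varepsilon_i\in D\}$ are martingale differences. This holds for i.i.d. observations with their natural filtration, and it allows dependence outside $U$.

**Definition 2.1.** Fix constants $A,C_1,C_2$ and a vector $T\ne0$ in $\mathbb R^m$. The Bartlett class $\mathcal B$ consists of the kernels $K\in C^\alpha(\mathbb R^m)$, supported in $\{\|u\|\le A\}$, such that

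$$\int K=1,\qquad\int|K|\le C_1,\qquad\sup|\partial^aK|\le C_2,\qquad\int u_j^\nu K(u)\,du=T_j\quad(1\le j\le m),$$

and all other moments of orders $1,\dots,\nu$ vanish.

Write

$$L(K)=\int(\partial^aK)^2,\qquad\omega=\omega_f(x)=\frac{(-1)^\nu}{\nu!}\sum_{j=1}^mT_j\,\partial_j^\nu\partial^af(x).$$

As in Vasiliev (2008), $L^o=\inf_{\mathcal B}L$ is assumed to be attained at some $K^o$. It is positive, since $\int u^a\partial^aK^o(u)\,du=(-1)^\alpha a!\neq0$.

**Definition 2.2.** Let $\Delta$ be positive and bounded on $(0,\infty)$ and non-decreasing near zero, with $\Delta(0)=\Delta(0+)=0$. Let $c,C>0$. The class $\Sigma^*$, assumed non-empty, consists of the $\alpha+\nu$ times differentiable densities such that

$$|\partial^bf(y)-\partial^bf(z)|\le\Delta(\|y-z\|)\qquad(|b|=\alpha+\nu,\ y,z\in\mathbb R^m),$$

$$|\partial^bf(x)|\le C\quad(|b|\le\alpha+\nu),\qquad f(x)\ge c,\qquad\omega^2\ge c .$$

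By Taylor's formula, all derivatives of order at most $\alpha+\nu$ are bounded on $U$, uniformly over $\Sigma^*$. Throughout, $O(\cdot)$ and $o(\cdot)$ are uniform in $f\in\Sigma^*$ and $K\in\mathcal B$, and $\|\cdot\|_2$ is the norm of $L^2(\mathsf P_f)$.

For $t,y,z>0$ define

$$R_K(t)=L(K)f(x)\,t^{-p}+\omega^2t^{2\nu},\qquad G(y,z)=\Big(\frac{pL^oy}{2\nu z^2}\Big)^{1/q}.$$

Differentiation in $t$ gives

$$R_K(t)\ge R_{K^o}(t)\ge R_{K^o}(s_{opt})=c_f^{opt}, \tag{2}$$

where

$$s_{opt}=G(f(x),|\omega|),\qquad c_f^{opt}=q\Big(\frac{L^of(x)}{2\nu}\Big)^{2\nu/q}\Big(\frac{\omega^2}{p}\Big)^{p/q}.$$

Both quantities are bounded away from zero and infinity on $\Sigma^*$.

We consider estimators

$$\hat\theta_n=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=h_i^{-m-\alpha}(\partial^aK)\Big(\frac{x-\varepsilon_i}{h_i}\Big),\qquad h_i=n^{-1/q}t_i, \tag{3}$$

where $K\in\mathcal B$, and $t_i>0$ is $\mathcal F_{i-1}$-measurable and may depend on $n$. Their normalized MSE and bias are

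$$u_{f,n}^2(\hat\theta_n)=n^{2\nu/q}\,\mathsf E_f(\hat\theta_n-\theta)^2,\qquad b_{f,n}(\hat\theta_n)=n^{\nu/q}\,\mathsf E_f(\hat\theta_n-\theta).$$

The choice $K=K^o$, $t_i\equiv s_{opt}$ is called the *oracle*.

To define the competitors, fix positive sequences $\delta_n\downarrow0$ and $r_n\uparrow\infty$ such that, with $\Delta_n=\Delta(A/r_n)$,

$$\delta_nn^{1/q}\to\infty,\qquad\delta_n/\Delta_n^2\to\infty,\qquad r_nn^{-1/q}\to0. \tag{4}$$

The second condition already forces $\Delta(0+)=0$. The third is printed in Vasiliev (2008) with exponent $+1/q$, a misprint since $r_n\to\infty$. We abbreviate

$$\langle X_i\rangle_n=\frac1n\sum_{i=0}^{n-1}\sup_{f\in\Sigma^*}|\mathsf E_fX_i| .$$

**Definition 2.3.** The class $\Theta(n)$ consists of the estimators (3) with $h_i=v_ns_{i-1}$, where $v_n>0$ is non-random and the following inequalities hold with $d_n=n^{1/q}v_n$, for some non-random $s=s(f)>0$ and some $\beta\in(0,1]$:

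$$\max_{i<n}v_ns_i\le r_n^{-1},\qquad\langle(s_i^\nu-s^\nu)^2\rangle_n\le C\delta_nd_n^{-2\nu}, \tag{5}$$

$$\begin{gathered}\langle s_i^{-p}-s^{-p}\rangle_n\le C\delta_nd_n^p,\\ \langle s_i^{2\nu}+s_i^{-p}\rangle_n\le\min\{C\delta_nd_n^pv_n^{-1},\ C\delta_nd_n^{-2\nu}\Delta_n^{-2},\ \delta_n^{\beta-1}d_n^p\}.\end{gathered} \tag{6}$$

These are the conditions of Vasiliev's Definition 2.4(ii). Since the criterion takes an infimum at each fixed $n$, we understand the constants, including $A$, to be common to the class. He counts the oracle as a member, so the $s_i$ may depend on $f$; Remark 4.1 shows that this can be avoided. He also imposes (5) and (6) for all sample sizes at once. His class is thus a subclass of $\Theta(n)$ containing the oracle, and Theorem 4.1 covers every such subclass.

**Remark 2.1.** In place of (1), Vasiliev (2008) assumes only that the $\varepsilon_i$ are identically distributed martingale differences. This is not enough.

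Take $m=1$, $\alpha=0$, $\nu=2$, $x=0$ and the standard normal density $f$. It belongs to $\Sigma^*$ for $\Delta(t)=\min(t,1)$ and suitable $c,C$. Let $\zeta$ have density $f$, let $\xi_i$ be independent fair signs, independent of $\zeta$, and put

$$\varepsilon_i=\xi_i\zeta,\qquad\mathcal F_i=\sigma(\zeta,\xi_1,\dots,\xi_i).$$

These are martingale differences with common density $f$. Once $A\max_ih_i\le1$, the estimator (3) vanishes on $\{|\zeta|>1\}$. Hence

$$u_{f,n}^2\ge n^{4/5}f(0)^2\,\mathsf P(|\zeta|>1)\to\infty .$$

This applies to every member of $\Theta(n)$ and to the adaptive estimator of Section 4.

## 3. MEAN SQUARE ERROR FOR PREDICTABLE BANDWIDTHS

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $\tau=t_I$. Thus $\mathsf E_f\varphi(\tau)=n^{-1}\sum_i\mathsf E_f\varphi(t_i)$.

**Theorem 3.1.** *Assume (1) and let $\eta_n\to0$. Uniformly over $f\in\Sigma^*$ and the estimators (3) satisfying*

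$$\max_{i\le n}h_i\le\eta_n,\qquad\mathsf{Var}_f(\tau^\nu)\le\eta_n,\qquad\mathsf E_f\tau^{-p}<\infty, \tag{7}$$

*we have:*

1°. $b_{f,n}(\hat\theta_n)=(1+o(1))\,\omega\,\mathsf E_f\tau^\nu$;

2°. $u_{f,n}^2(\hat\theta_n)=(1+o(1))\,\mathsf E_fR_K(\tau)$.

*Proof.* For large $n$, $Y_i$ vanishes unless $\varepsilon_i\in U$. Given $\mathcal F_{i-1}$, the bandwidth $h_i$ is fixed. So (1), integration by parts and Taylor's formula give

$$\mathsf E_f(Y_i\mid\mathcal F_{i-1})=\int K(u)\,\partial^af(x-h_iu)\,du=\theta+h_i^\nu\big(\omega+O(\Delta(Ah_i))\big), \tag{8}$$

$$\mathsf E_f(Y_i^2\mid\mathcal F_{i-1})=h_i^{-p}\int(\partial^aK(u))^2f(x-h_iu)\,du=h_i^{-p}L(K)\big(f(x)+O(h_i)\big). \tag{9}$$

Here $|\omega|$ and $L(K)f(x)$ are bounded away from zero, and (8) is bounded. Therefore $Y_i$ has conditional bias $(1+o(1))\omega h_i^\nu$ and conditional variance $(1+o(1))L(K)f(x)h_i^{-p}$. All these $o(1)$ terms are bounded by one non-random sequence tending to zero.

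Write $n^{\nu/q}(\hat\theta_n-\theta)=M+B$, where

$$M=n^{\nu/q-1}\sum_{i=1}^n\big(Y_i-\mathsf E_f(Y_i\mid\mathcal F_{i-1})\big).$$

The summands are centred and orthogonal, and $p+2\nu=q$. With $S=n^{-1}\sum_it_i^\nu$, it follows that

$$\mathsf E_fM=0,\qquad\mathsf E_fM^2=(1+o(1))L(K)f(x)\,\mathsf E_f\tau^{-p},\qquad B=(1+o(1))\,\omega S .$$

Taking the expectation of $B$ proves 1°.

Put $\mu=\mathsf E_f\tau^\nu$ and $\rho=\mathsf E_fR_K(\tau)$. Since $\rho\ge c_f^{opt}$ and $\rho\ge\omega^2\mu^2$, we have $1+\mu=O(\sqrt\rho)$. By convexity, $\|S-\mu\|_2^2\le\mathsf{Var}_f(\tau^\nu)\le\eta_n$. Hence

$$\|B-\omega\mu\|_2=o(1+\mu)=o(\sqrt\rho).$$

On the other hand, $\omega\mu$ is non-random, so

$$\|M+\omega\mu\|_2^2=\mathsf E_fM^2+\omega^2\big(\mathsf E_f\tau^{2\nu}-\mathsf{Var}_f(\tau^\nu)\big)=(1+o(1))\rho .$$

The triangle inequality gives $\|M+B\|_2=(1+o(1))\sqrt\rho$, which is 2°. ∎

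## 4. CONSTRUCTION AND OPTIMALITY OF THE ADAPTIVE ESTIMATOR

The construction in this section is that of Vasiliev (2008).

### 4.1 Pilot estimators

Choose positive numbers $\Delta_*(i)\to0$ with $\liminf_i\Delta_*^2(i)\,i^{1/q}>0$, and put

$$g_i=(i\Delta_*^2(i))^{-1/q}.$$

Since $i^{-1}=O(\Delta_*^{2q}(i))$ and $2q-2\ge q$, we have $g_i=O(\Delta_*(i))$.

For $|b|\in\{0,\alpha+\nu\}$, estimate $\partial^bf(x)$ by

$$\frac1{i\,g_i^{m+|b|}}\sum_{j=1}^i(\partial^bW_b)\Big(\frac{x-\varepsilon_j}{g_i}\Big).$$

Here the $W_b\in C^{|b|}(\mathbb R^m)$ are fixed kernels of integral one, supported in a ball $\{\|u\|\le A_0\}$. No moment conditions on them are needed. Denote the resulting estimators of $f(x)$ and $\omega$ by $\hat f_i$ and $\hat\omega_i$.

For large $i$, the integrals in (8) and (9) apply with $W_b,b,g_i$ in place of $K,a,h_i$. The bias is $O(g_i)$ for $b=0$ and $O(\Delta(A_0g_i))$ for $|b|=\alpha+\nu$. The centred summands are orthogonal by (1), so in both cases the variance is $O(i^{-1}g_i^{-q})=O(\Delta_*^2(i))$. Consequently,

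$$\|\hat f_i-f(x)\|_2+\|\hat\omega_i-\omega\|_2=O(\tilde\Delta_i),\qquad\tilde\Delta_i^2=\Delta_*^2(i)+\Delta^2(A_0g_i)\to0. \tag{10}$$

### 4.2 Estimation of $s_{opt}$

Put $\ell_i=\ln(1/\tilde\Delta_i)$. Then $\ell_i\to\infty$ and $\ell_i\le\ln(1/\Delta_*(i))=O(\ln i)$. Take truncation levels $0<\gamma_i\le\Gamma_i$ such that

$$\gamma_i\downarrow0,\qquad\Gamma_i\uparrow\infty,\qquad\gamma_i^{-1}+\Gamma_i=O(\ell_i).$$

Let $\Pi_i$ be the projection of the plane onto the square $Q_i=[\gamma_i,\Gamma_i]^2$, and set

$$s_0^*=1,\qquad s_i^*=G\big(\Pi_i(\hat f_i,|\hat\omega_i|)\big),\quad i\ge1 .$$

We need only the following rate-free version of Vasiliev's Lemma 4.1.

**Lemma 4.1.** *Under (1), for every real $k$,*

$$\sup_{f\in\Sigma^*}\|(s_i^*)^k-s_{opt}^k\|_2\to0\qquad(i\to\infty).$$

*Proof.* From some index on, independent of $f$, the square $Q_i$ contains $(f(x),|\omega|)$. The function $G^k$ is a constant multiple of $y^{k/q}z^{-2k/q}$, so its Lipschitz constant on $Q_i$ is $O(\ell_i^N)$ with $N=1+3|k|/q$. The projection does not increase distances. By (10), the norm in question is $O(\ell_i^N\tilde\Delta_i)=O(\ell_i^Ne^{-\ell_i})\to0$. ∎

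### 4.3 The adaptive estimator and the minimax equality

Let $\theta_n^*$ be the estimator (3) with $K=K^o$ and $t_i=s_{i-1}^*$.

**Theorem 4.1.** *In the setting of Section 2, including condition (1), the following hold.*

1°. *The estimator $\theta_n^*$ satisfies*

$$\lim_{n\to\infty}\sup_{f\in\Sigma^*}|u_{f,n}^2(\theta_n^*)-c_f^{opt}|=0, \tag{11}$$

$$\lim_{n\to\infty}\sup_{f\in\Sigma^*}|b_{f,n}(\theta_n^*)-s_{opt}^\nu\,\omega_f(x)|=0, \tag{12}$$

$$\lim_{n\to\infty}\sup_{f\in\Sigma^*}(c_f^{opt})^{-1}u_{f,n}^2(\theta_n^*)=1. \tag{13}$$

2°. *We have*

$$\lim_{n\to\infty}\ \inf_{\hat\theta_n\in\Theta(n)}\ \sup_{f\in\Sigma^*}(c_f^{opt})^{-1}u_{f,n}^2(\hat\theta_n)=1. \tag{14}$$

*The same is true for any subclasses of $\Theta(n)$ that contain the oracle for all large $n$.*

*Proof.* 1°. For $1\le i\le n$ we have $s_i^*\le G(\Gamma_n,\gamma_n)=O(\ln n)$, so $\max_ih_i=O(n^{-1/q}\ln n)$. Each $s_i^*$ lies between positive non-random bounds independent of $f$. Lemma 4.1 and Cesàro's lemma therefore give, for every real $k$,

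$$\mathsf E_f(\tau^k-s_{opt}^k)^2=\frac1n\sum_{i=0}^{n-1}\|(s_i^*)^k-s_{opt}^k\|_2^2=o(1).$$

Taking $k=\nu,-p,2\nu$, we see that (7) holds and that

$$\mathsf E_f\tau^\nu=s_{opt}^\nu+o(1),\qquad\mathsf E_fR_{K^o}(\tau)=c_f^{opt}+o(1).$$

Theorem 3.1 yields (11) and (12). Since $c_f^{opt}$ is bounded away from zero, (13) follows.

2°. A member of $\Theta(n)$ has $t_i=d_ns_{i-1}$. By (5),

$$\max_ih_i\le r_n^{-1},\qquad\mathsf{Var}_f(\tau^\nu)\le\mathsf E_f\big(\tau^\nu-(d_ns)^\nu\big)^2\le C\delta_n,$$

and $\mathsf E_f\tau^{-p}$ is finite by (6). Theorem 3.1 and (2) give

$$u_{f,n}^2(\hat\theta_n)=(1+o(1))\,\mathsf E_fR_K(\tau)\ge(1+o(1))\,c_f^{opt}$$

uniformly over $\Theta(n)$ and $\Sigma^*$, with equality for the oracle.

It remains to check that the oracle belongs to $\Theta(n)$ for large $n$. Take $v_n=n^{-1/q}$, $s_i=s=s_{opt}$ and $\beta=1/2$. The two averages in (5) and (6) that involve $s$ vanish. By (4), $r_nv_ns_{opt}\to0$ uniformly in $f$. Also by (4), the minimum in (6) tends to infinity, while the average it bounds stays bounded. ∎

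**Remark 4.1.** Equality (14) remains true when $\Theta(n)$ is restricted to statistics, that is, to members that do not depend on $f$. Only the upper bound needs proof.

Repeat the construction with a small fixed pilot bandwidth $g$ and a fixed compact square $Q\subset(0,\infty)^2$. The means $\bar f,\bar\omega$ of the pilots do not depend on $i$, and they tend to $f(x),\omega$ uniformly as $g\to0$. So $Q$ can be chosen to contain $(\bar f,|\bar\omega|)$ for all $f$. Put $s=G(\bar f,|\bar\omega|)$.

For fixed $g$ the pilot variances are $O(1/i)$, whence $\|s_i^k-s^k\|_2=O(i^{-1/2})$ as in Lemma 4.1. With $v_n=n^{-1/q}$, the two averages involving $s$ are $O(n^{-1/2})=o(\delta_n)$, and the other two conditions hold as for the oracle. This statistic therefore lies in $\Theta(n)$ for large $n$. By Theorem 3.1 its normalized MSE is $R_{K^o}(s)+o(1)$. Finally, $R_{K^o}(s)\to c_f^{opt}$ uniformly as $g\to0$.

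**Remark 4.2.** The estimator $\theta_n^*$ itself belongs to $\Theta(n)$ for large $n$ if $r_nn^{-1/q}\ln n\to0$ and $\delta_n$ decreases slowly enough. Indeed, by Lemma 4.1 its two averages involving $s=s_{opt}$ tend to zero, and the remaining average is bounded.
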